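# The Effective Constraint Set of Frank-Wolfe Black-box Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Frank-Wolfe black-box attack of Chen, Zhou, Yi and Gu is analyzed with a batch of $b=Td$ sensing vectors, but it is run with $b=25$ and heavy momentum $\beta$. We determine what the attack optimizes when $b$ and $\beta$ stay fixed and the sensing vectors are Gaussian. The answer is not the $L_\infty$ ball of radius $\epsilon$. Let $n=b(1+\beta)/(1-\beta)$. We identify exactly the largest set that the attack matches on every convex loss, and the smallest convex set that attracts its iterates on every loss without critical points. Up to universal constants, these are the $L_\infty$ ball cut by Euclidean balls of radii $\epsilon n^{1/4}$ and $\epsilon n^{1/2}$, in every dimension. Under any predetermined tuning, recovering half of the white-box decrease on all linear losses costs $\Omega(d^2)$ queries. We also construct strongly convex quadratic losses on which the iterates almost surely fail to converge. Finally, we show that sensing vectors with disjoint supports restore convergence and raise the guaranteed radius of the momentum-free attack from $\epsilon b^{1/4}$ to the optimal order $\epsilon b^{1/2}$.

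## 1 Introduction

Small input perturbations can change the prediction of a well-trained neural network (Szegedy et al., 2014). A white-box adversary finds them by following the gradient of an attack loss. A black-box adversary sees only function values, and typically estimates the gradient from finite differences along random sensing vectors (Ilyas et al., 2018).

Chen et al. (2018) proposed a Frank-Wolfe method with momentum for both settings. Their black-box guarantee requires $b=Td$ sensing vectors in each of $T$ iterations, where $d$ is the data dimension. They observe that far fewer work in practice: on ImageNet, where $d=268{,}203$, they take $b=25$ and $\beta=0.999$.

With so few sensing vectors, the sign of each estimated partial derivative is only slightly more likely to be right than wrong. The Frank-Wolfe iterate is an average of these sign vectors, so it stays well inside the perturbation set. This raises a question: *which problem does the attack solve when its batch size and momentum are fixed?*

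Our contributions are as follows.

1. We identify a convex set $\mathcal K_{\rm in}$ against which the attack has an $\tilde O(1/\sqrt T)$ rate on nonconvex losses and an $\tilde O(1/T)$ rate on convex ones, with no error floor. No larger set has the convex guarantee. We also identify the smallest convex set $\mathcal K_{\rm out}$ that attracts the iterates.
2. We compute both sets up to universal constants. Their Euclidean radii scale differently, as $n^{1/4}$ and $n^{1/2}$. The same computation gives the tight query complexity $\Theta(d^2/\alpha^2)$ of the attack for relative error $\alpha$ on linear losses.
3. We prove that the iterates can almost surely fail to converge on a strongly convex quadratic, in every dimension $d\ge3$.
4. We give a choice of sensing vectors for which the two sets coincide. The resulting set is, up to a constant, the largest sign-symmetric set that any method can guarantee from one batch of queries.

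Section 2 reviews earlier work, Section 3 defines the algorithm and the two sets, and Section 4 states the results. Section 5 concludes, and the appendices contain the proofs.

## 2 Related Work

**Zeroth-order Frank-Wolfe Algorithms:** Existing guarantees drive the gradient estimation error to zero. They do so with large batches (Balasubramanian and Ghadimi, 2018; Chen et al., 2018), with momentum tending to one (Sahu et al., 2019), or with variance reduction (Huang et al., 2020; Veprikov et al., 2024; Ye et al., 2025).

For fixed parameters, the standard analysis of stochastic Frank-Wolfe with momentum (Mokhtari et al., 2020; Sfyraki and Wang, 2025) leaves an additive error of order diameter times noise over $\sqrt n$. Here this is $\epsilon d\|\nabla f\|_2/\sqrt n$, which is vacuous unless $n\gtrsim d$. Our results apply to every $n\ge24$ in every dimension.

**Sign-based Methods:** Liu et al. (2019) study zeroth-order sign descent without constraints. L. Chen et al. (2024) relate sign momentum with weight decay to a box constraint, and smoothed signs to regularizers. The error-function drift of a noisy sign is also familiar (Compagnoni et al., 2025). What drives our results is that the noise level in every coordinate is proportional to the norm of the whole gradient.

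**Stochastic Approximation and Sketching:** We use the ODE method (Benaïm, 1999) and the principle that noise prevents convergence to unstable equilibria (Pemantle, 1990). Since momentum correlates the noise, we prove the versions we need. Our disjoint sensing vectors are the rows of a CountSketch (Charikar et al., 2002). The link between partitions and intersections of $L_\infty$ and $L_2$ balls goes back to Montgomery-Smith (1990). Poirion et al. (2026) study random-subspace Frank-Wolfe steps on strongly convex sets.

## 3 Methodology

### 3.1 Notation

We write $\mathcal B_p$ for the unit $L_p$ ball in $\mathbb R^d$. The sign acts coordinatewise, with $\operatorname{sign}(0)=0$. The symbol $\tilde O$ hides powers of the logarithm of the iteration count. Constants in convergence rates may depend on $d$, $f$ and the algorithm's parameters, and in almost sure statements on the sample path.

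### 3.2 Problem Formulation

After translating and rescaling, the original image is $0$ and $\epsilon=1$. The attack problem is then to minimize $f$ over $\mathcal X=\mathcal B_\infty$. As in the theory of Chen et al. (2018), we omit clipping to the pixel range. Their attack is the following.

> **Algorithm 1: Frank-Wolfe black-box attack**
>
> Set $x_0=0$, and let $m_{-1}$ be a gradient estimate at $x_0$ formed as in step 2. For $t=0,1,\dots$:
>
> 1. Draw sensing vectors $u_{t,1},\dots,u_{t,b}$.
> 2. Set $q_t=\frac1b\sum_{j}\frac{f(x_t+\delta_tu_{t,j})-f(x_t-\delta_tu_{t,j})}{2\delta_t}\,u_{t,j}$.
> 3. Set $m_t=\beta m_{t-1}+(1-\beta)q_t$ and $v_t=-\operatorname{sign}(m_t)$.
> 4. Set $x_{t+1}=x_t+\gamma_t(v_t-x_t)$.

Here $\beta\in[0,1)$, and $v_t$ is the output of the linear minimization oracle (LMO) of $\mathcal X$. *Gaussian sensing* means that the $u_{t,j}$ are independent $N(0,I)$ vectors, which is option II of Chen et al. We call
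$$n=b\,\frac{1+\beta}{1-\beta}$$
the effective batch size.

### 3.3 The Mean LMO

Extend the Gaussian vectors to all $t\in\mathbb Z$, and set
$$W_t=\frac{1-\beta}{b}\sum_{k\ge0}\beta^k\sum_{j=1}^b u_{t-k,j}u_{t-k,j}^\top .$$
If the gradient were frozen at $g$, the stationary momentum would be $W_tg$. The mean LMO output would then be $-\Phi(g)$, where $\Phi(g)=\mathbb E\operatorname{sign}(W_0g)$. Define
$$\mathcal K_{\rm in}=\{x:\langle g,x\rangle\le\langle g,\Phi(g)\rangle\text{ for all }g\},\qquad \mathcal K_{\rm out}=\operatorname{conv}\{\Phi(g):g\in\mathbb R^d\}.$$
Both sets are convex and *sign-symmetric*, that is, invariant under sign changes of coordinates. If $-\Phi$ were the LMO of a convex body, both would equal that body.

### 3.4 Disjoint Sensing Vectors

In *disjoint sensing*, each iteration gives every coordinate an independent uniform label in $\{1,\dots,b\}$ and an independent uniform sign. The vector $u_j$ carries these signs on the coordinates labeled $j$ and is zero elsewhere. We let $\mathcal Z_b$ be the convex body with support function
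$$h(g)=\mathbb E\sum_{j=1}^b|\langle g,u_j\rangle| .$$

## 4 Main Theory

### 4.1 Convergence Criterion

We use the Frank-Wolfe gap relative to a compact set $\mathcal K\subseteq\mathcal X$:
$$\operatorname{gap}_{\mathcal K}(x)=\max_{y\in\mathcal K}\langle\nabla f(x),x-y\rangle .$$
It is nonpositive exactly when no point of $\mathcal K$ offers a first-order descent direction from $x$. For convex $f$ it is at least $f(x)-\min_{\mathcal K}f$. The following two assumptions hold unless stated otherwise.

**Assumption 4.1.** For all $x,y\in\mathbb R^d$, $\|\nabla f(x)-\nabla f(y)\|_1\le L\|x-y\|_\infty$.

**Assumption 4.2.** The step sizes are either (S1) $\gamma_t=\gamma/\sqrt{t+1}$ with $\gamma\in(0,1]$, or (S2) $\gamma_t=2/(t+2)$. The sampling parameters satisfy $0<\delta_t\le\gamma_t/b$.

Schedule (S1) is the one used in the experiments of Chen et al. Symmetric differences are exact on linear and quadratic losses, so our counterexamples hold for any $\delta_t>0$.

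### 4.2 Convergence Guarantee for Gaussian Sensing

In Sections 4.2 to 4.4 we use Gaussian sensing and assume $n\ge24$. We first describe the mean LMO.

**Lemma 4.3.** There is an odd, strictly increasing, Lipschitz function $\phi$ on $[-1,1]$, smooth in the interior, with $\Phi(g)_i=\phi(g_i/\|g\|_2)$ for $g\ne0$. Its slope $\lambda=\phi'(0)$ satisfies $\lambda^2+1\le n$, and for $0\le s<1$,
$$\frac{s}{\sqrt{s^2+5(1-s^2)/n}}\le\phi(s)\le\frac{\lambda s}{\sqrt{1-s^2}} .$$

In particular, $\Phi(g)$ is close to $\lambda g/\|g\|_2$ when $\|g\|_\infty/\|g\|_2$ is sufficiently small. On such gradients, the mean step of the black-box $L_\infty$ attack is approximately a white-box $L_2$ step with radius $\lambda$. The next theorem needs no assumption on the shape of the gradient.

**Theorem 4.4.** Algorithm 1 has the following properties.

1. Under (S1), almost surely $\min_{t<T}\operatorname{gap}_{\mathcal K_{\rm in}}(x_t)\le\tilde O(1/\sqrt T)$.
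2. If $f$ is convex, then $\mathbb Ef(x_T)\le\min_{\mathcal K_{\rm in}}f+\tilde O(\gamma_T)$ under either schedule.
3. Under (S1), if $\nabla f$ does not vanish on $\mathcal X$, then $\operatorname{dist}(x_t,\mathcal K_{\rm out})\to0$ almost surely.
4. Under (S1), if $f=-\langle g,\cdot\rangle$ with $g\neq 0$, then $x_t\to\Phi(g)$ almost surely. Hence no point can be added to $\mathcal K_{\rm in}$ in part 2, and no smaller closed convex set can replace $\mathcal K_{\rm out}$ in part 3.

### 4.3 Size of the Effective Constraint Sets

**Theorem 4.5.** In every dimension,
$$\Big\{x:\|x\|_\infty+\frac{5\|x\|_2^2}{\sqrt n}\le1\Big\}\subseteq\mathcal K_{\rm in}\subseteq\Big\{x:\|x\|_\infty+\frac{\|x\|_2^2-\|x\|_\infty^2}{4\sqrt n}\le1\Big\}.\tag{1}$$
Moreover,
$$\tfrac13\big(\mathcal B_\infty\cap n^{1/4}\mathcal B_2\big)\subseteq\mathcal K_{\rm in}\subseteq\mathcal B_\infty\cap2n^{1/4}\mathcal B_2,\tag{2}$$
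$$\tfrac1{\sqrt6}\big(\mathcal B_\infty\cap n^{1/2}\mathcal B_2\big)\subseteq\mathcal K_{\rm out}\subseteq\mathcal B_\infty\cap n^{1/2}\mathcal B_2.\tag{3}$$

A single pixel accounts for the difference between the exponents. A pixel with a large partial derivative soon uses up its budget, but it keeps adding noise to the estimates of all the other pixels. This obstruction also holds at finite horizons.

**Proposition 4.6.** Let $N\ge1$, and suppose $\|x\|_\infty+(\|x\|_2^2-\|x\|_\infty^2)/(4\sqrt N)>1$. There is a linear loss such that $\mathbb Ef(x_T)>f(x)$ for all deterministic schedules of batch sizes, momenta in $[0,1)$ and step sizes in $[0,1]$ that use at most $N$ Gaussian vectors in total.

Consequently, for $d\ge2$ and $0<\alpha\le1/2$, the optimally tuned attack needs $\Theta(d^2/\alpha^2)$ queries to achieve, in expectation, a fraction $1-\alpha$ of the optimal decrease on every linear loss.

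**Remark 4.7.** The linear dependence on $d$ stated by Chen et al. treats the Euclidean diameter $2\epsilon\sqrt d$ as a constant, so there is no contradiction. For their ImageNet parameters, $n=49{,}975$. The vertices of $\mathcal X$ then have Euclidean norm about $518\epsilon$, while $\mathcal K_{\rm out}$ and $\mathcal K_{\rm in}$ have radii below $224\epsilon$ and $30\epsilon$. Their runs are too short for the asymptotic statements to apply, but Proposition 4.6 holds at their query limit.

### 4.4 Failure of Convergence

One might still expect the attack to converge to the minimizer over some set between $\mathcal K_{\rm in}$ and $\mathcal K_{\rm out}$. This is false.

**Theorem 4.8.** For every $d\ge3$ and every $b,\beta$ with $n\ge24$, there is a strongly convex quadratic $f$ with no critical point in $\mathcal X$ such that, under (S1) with any $\gamma\in(0,1]$,
$$\mathbb P\big((x_t)\text{ converges}\big)=0 .$$

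### 4.5 Convergence Guarantee for Disjoint Sensing

**Theorem 4.9.** For all $b,d\ge1$,
$$\tfrac12\big(\mathcal B_\infty\cap\sqrt b\,\mathcal B_2\big)\subseteq\mathcal Z_b\subseteq\mathcal B_\infty\cap\sqrt b\,\mathcal B_2 .$$
With disjoint sensing and $\beta=0$, Algorithm 1 has the following properties.

1. Under (S2), if $f$ is convex, then $\mathbb Ef(x_T)\le\min_{\mathcal Z_b}f+12L/(T+2)$ for all $T\ge1$.
2. Under (S1), almost surely $\min_{t<T}\operatorname{gap}_{\mathcal Z_b}(x_t)\le\tilde O(1/\sqrt T)$ and $\operatorname{dist}(x_t,\mathcal Z_b)\to0$. If $f$ is strictly convex, then $x_t$ converges almost surely to its minimizer on $\mathcal Z_b$.

Conversely, suppose a randomized procedure makes $2b$ adaptive function queries and returns $v\in\mathcal X$. If $\mathcal K$ is sign-symmetric and $\mathbb Ef(v)\le\inf_{\mathcal K}f$ for every linear $f$, then $\mathcal K\subseteq\mathcal B_\infty\cap\sqrt{\pi b}\,\mathcal B_2$.

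**Remark 4.10.** Consider all perturbations that change at most $k$ pixels by at most $\epsilon/2$ each. To match them on every convex loss, Gaussian sensing needs effective batch size $\Theta(k^2)$ as $k$ grows. For disjoint sensing, $b=k$ suffices, and $O(kL/\varepsilon')$ queries give expected excess loss at most $\varepsilon'\le L$, with a universal constant.

## 5 Conclusions and Future Work

At fixed batch size and momentum, the Frank-Wolfe black-box attack carries an implicit Euclidean constraint. With Gaussian sensing, the radius it can reach is the square of the radius it can guarantee, up to constants and in units of $\epsilon$, and its iterates need not converge. Disjoint sensing removes both defects.

Our results are theoretical, and we have not tested disjoint sensing on trained networks. We have also not treated spherical sensing vectors, disjoint sensing with momentum, or other $L_p$ balls.

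## Appendix A: Derivation of the Mean LMO

**Proof of Lemma 4.3.** Write $W_0=\sum_kw_ku_ku_k^\top$. The weights satisfy
$$\sum_k w_k=1,\qquad\sum_k w_k^2=1/n,\qquad\max_k w_k\le2/n .$$
Take $\|g\|_2=1$ and $s=g_i$, and put
$$X_k=\langle g,u_k\rangle,\qquad P=\sum_k w_kX_k^2,\qquad V=\sum_k w_k^2X_k^2,\qquad R=P/\sqrt V .$$
Given the $X_k$, the variable $(W_0g)_i$ is Gaussian with mean $sP$ and variance $(1-s^2)V$. Therefore $\phi(\pm1)=\pm1$, and otherwise
$$\phi(s)=\psi(\tau),\qquad\tau=\frac{s}{\sqrt{1-s^2}},\qquad\psi(\tau)=\mathbb E\operatorname{erf}(\tau R/\sqrt2).\tag{4}$$

*Inverse moments.* Let $c_k\ge0$ have sum $c$ and maximum $c_*<c/2$. Concavity of the logarithm gives $\prod_k(1+2yc_k)^{-1/2}\le(1+2yc_*)^{-c/(2c_*)}$. Integrating over $y>0$ yields
$$\mathbb E\Big(\sum_kc_kX_k^2\Big)^{-1}\le\frac1{c-2c_*}.$$
Hence $\mathbb EV^{-1}\le n^2/(n-8)$. Since $R^{-2}\le2/(nP)$, also $\mathbb ER^{-2}\le2/(n-4)\le5/(2n)$.

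*Upper bound.* For $\tau\ge0$ we have $\psi(\tau)\le\lambda\tau$, where $\lambda=\sqrt{2/\pi}\,\mathbb ER$. The variable $P$ is increasing and $V^{-1/2}$ is decreasing in the independent $X_k^2$. Harris's correlation inequality therefore gives $\mathbb ER\le\mathbb EV^{-1/2}$. Thus
$$\lambda^2\le\frac2\pi\cdot\frac{n^2}{n-8}\le\frac{3n}{\pi}\le n-1 .$$

*Lower bound.* Comparing the Gaussian measure of a square with that of its inscribed disk gives
$$\operatorname{erf}(z/\sqrt2)^2\ge1-e^{-z^2/2}\ge(1+2/z^2)^{-1}.$$
By Jensen's inequality, $\psi(\tau)\ge(1+2\mathbb ER^{-2}/\tau^2)^{-1/2}$ for $\tau>0$, which implies the claim.

*Regularity.* All positive moments of $R$ are finite. Indeed, $R^2$ is chi-squared if $\beta=0$, and $V^{-1}$ has all moments if $\beta>0$. So $\psi$ is smooth with $\psi'>0$. At least $24$ weights are positive, so $\mathbb ER^{-8}<\infty$. This gives
$$1-\psi(\tau)=O(\tau^{-8}),\qquad\psi'(\tau)=O(\tau^{-9})\qquad(\tau\to\infty).\tag{5}$$
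Since $d\tau/ds=(1+\tau^2)^{3/2}$, the function $\phi$ is Lipschitz. ∎

We also need an anti-concentration bound. For unit $g$, polarization shows that $(W_0g)_i$ has the law of $\frac{1+s}2P-\frac{1-s}2P'$, where $P'$ is an independent copy of $P$. One coefficient has magnitude at least $1/2$, and $P$ has a bounded density because at least two weights are positive. Hence, for $g\neq0$,
$$\mathbb P\big(|(W_0g)_i|\le y\big)\le C_{b,\beta}\,y/\|g\|_2 .\tag{6}$$

## Appendix B: Proof of the Main Results

Let $\mathcal F_t$ be generated by the sensing vectors drawn before iteration $t$. For large $t$, set
$$\ell=\ell_t=\lceil\log_2t\rceil^2,\qquad g_t=\nabla f(x_{t-\ell}),\qquad Z_t=v_t-\mathbb E[v_t\mid\mathcal F_{t-\ell}].$$
The finitely many earlier iterations are absorbed into constants. The mean vector field is
$$F(x)=-x-\Phi(\nabla f(x)).$$

### B.1 Proof of Theorem 4.4

By definition and symmetry, $\langle g,-\Phi(g)\rangle\le\min_{y\in\mathcal K_{\rm in}}\langle g,y\rangle$. Moreover, $\|x_t-x_{t-\ell}\|_\infty=\tilde O(\gamma_t)$, and the gap is Lipschitz on $\mathcal X$. Smoothness and Lemma C.1 give
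$$\begin{aligned}f(x_{t+1})&\le f(x_t)+\gamma_t\langle g_t,v_t-x_{t-\ell}\rangle+\tilde O(\gamma_t^2)\\&\le f(x_t)-\gamma_t\operatorname{gap}_{\mathcal K_{\rm in}}(x_t)+\gamma_t\langle g_t,Z_t\rangle+\tilde O(\gamma_t^2),\end{aligned}\tag{7}$$
where the remainder bound holds both almost surely and in expectation.

Under (S1), Lemma C.2 on dyadic blocks gives $\sum_{t<T}\gamma_t\langle g_t,Z_t\rangle=\tilde O(1)$. Summing (7) and dividing by $\sum_{t<T}\gamma_t\asymp\sqrt T$ proves part 1.

For convex $f$, let $e_t=\mathbb Ef(x_t)-\min_{\mathcal K_{\rm in}}f$. Then (7) gives $e_{t+1}\le(1-\gamma_t)e_t+\tilde O(\gamma_t^2)$. Unrolling this proves part 2.

In time $\sigma$, the flow of $F$ sends $x$ to $e^{-\sigma}x+(1-e^{-\sigma})y$ for some $y\in\mathcal K_{\rm out}$. It therefore contracts the distance to $\mathcal K_{\rm out}$ by the factor $e^{-\sigma}$, and Lemma C.3 gives part 3. For $f=-\langle g,\cdot\rangle$, the same argument applies with $\{\Phi(g)\}$ in place of $\mathcal K_{\rm out}$. This gives the limit in part 4 and the minimality of $\mathcal K_{\rm out}$. If $x\notin\mathcal K_{\rm in}$, some such loss has $f(x)<f(\Phi(g))$, which gives the maximality of $\mathcal K_{\rm in}$. ∎

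### B.2 Proof of Theorem 4.5

*First inclusion in (1).* Put $a=\sqrt{5/n}\le1/2$ and $a'=a/(1-a)\le5/\sqrt n$. By convexity, $\sqrt{s^2+a^2(1-s^2)}\le a+(1-a)s$ on $[0,1]$. Lemma 4.3 then gives
$$\phi(s)\ge\frac{s}{a+(1-a)s}=s+(1-s)\frac{s}{s+a'} .$$
For $y\in[0,1]$ we have $s^2/(s+a')\ge2ys-y^2(s+a')\ge ys-a'y^2$. Therefore
$$s\phi(s)\ge ys+(1-y)s^2-a'y^2 .$$
Let $\|g\|_2=1$ and $x\in\mathcal B_\infty$. Taking $s=|g_i|$, $y=|x_i|$ and summing over $i$ yields
$$\langle g,\Phi(g)\rangle\ge\langle g,x\rangle+1-\|x\|_\infty-a'\|x\|_2^2,$$
which proves the inclusion.

*Second inclusion in (1).* By symmetry, assume $x\ge0$ and $x_1=\|x\|_\infty$. Put
$$\rho^2=\sum_{i\ge2}x_i^2,\qquad g=\Big(1,\frac{x_2}{2\sqrt n},\dots,\frac{x_d}{2\sqrt n}\Big).$$
For $i\ge2$, the argument $\tau$ in (4) equals $g_i/(\sum_{j\ne i}g_j^2)^{1/2}\le g_i$. So $\Phi(g)_i\le\sqrt n\,g_i$, and
$$\langle g,\Phi(g)\rangle\le1+\frac{\rho^2}{4\sqrt n},\qquad\langle g,x\rangle=x_1+\frac{\rho^2}{2\sqrt n}.\tag{8}$$
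Comparing the two proves (1), and (2) follows from (1).

*Proof of (3).* Lemma 4.3 gives $\phi(s)^2\le\lambda^2s^2+\phi(s)^2s^2\le ns^2$, so $\|\Phi(g)\|_2\le\sqrt n$. Conversely, if $0\ne x\in\mathcal B_\infty\cap\sqrt n\,\mathcal B_2$, then
$$|\Phi(x)_i|\ge\phi\big(|x_i|/\sqrt n\big)\ge|x_i|/\sqrt6 .$$
Convexity and sign symmetry give $x/\sqrt6\in\mathcal K_{\rm out}$. ∎

### B.3 Proof of Proposition 4.6

Define $g$ as in (8) with $N$ in place of $n$, and let $f=-\langle g,\cdot\rangle$. For any deterministic schedule, $-m_t=\sum_{k\le N}w_ku_ku_k^\top g$ with deterministic nonnegative weights. Formula (4) holds for these weights. By Cauchy-Schwarz, $R\le(\sum_{k\le N}X_k^2)^{1/2}$, so the corresponding slope is at most $\sqrt N$.

As in (8), $\mathbb E\langle g,v_t\rangle\le1+\rho^2/(4\sqrt N)<\langle g,x\rangle$. The same bound holds for $x_T$, a deterministic convex combination of $0$ and the $v_t$.

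Taking $x=(1-\alpha)(1,\dots,1)$ shows that relative error $\alpha$ requires $\sqrt N\ge(1-\alpha)^2(d-1)/(4\alpha)$. Conversely, for $\beta=0$ and $b\ge25d^2/\alpha^2$, (1) gives $(1-\alpha)\mathcal B_\infty\subseteq\mathcal K_{\rm in}$. One step with $\gamma_0=1$ then suffices. ∎

### B.4 Proof of Theorem 4.8

The third pixel will be nearly saturated. Its partial derivative sets the noise level for the first two pixels, and we let those two control it.

**The loss.** For small $\eta>0$, use the coordinates $Y=(x_1,x_2)/\eta$ and $z=(1-x_3)/\eta^2$, where subscripts denote pixels. Note that $z\ge0$ on $\mathcal X$. Define
$$G(Y,z)=\frac1\lambda\Big(\frac32Y_1^2-4Y_1+\frac12Y_2^2-2Y_2\Big)+z(9-13Y_1+5Y_2)+50\lambda z^2,$$
$$f(x)=\eta^2G(Y,z)+\frac12\sum_{i>3}x_i^2 .$$
Since $100>13^2/3+5^2$, both functions are strongly convex. At $Y=(4/3,2)$, $z=0$, we have $\nabla_YG=0$ and $\partial_zG=5/3>0$. This point is thus the unique minimizer of $G$ on $\{z\ge0\}$, and it is not critical. Hence $\nabla f$ does not vanish on $\mathcal X$.

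With $y=Y-(1,1)$ and $\nu=-13y_1+5y_2$, direct expansion at $z=0$ gives
$$\partial_zG=1+\nu,\qquad-\lambda\nabla_YG-Y\partial_zG=My-\nu y,\qquad M=\begin{pmatrix}9&-5\\13&-7\end{pmatrix}.\tag{9}$$
The eigenvalues of $M$ are $1\pm\mathrm i$. As they are not real, $My-\nu y$ vanishes only at $y=0$.

**Locating the equilibria.** Suppose $F(x)=0$ with $x\in\mathcal X$. Then $x_i=\phi(\theta_i)$, where $\theta=-\nabla f/\|\nabla f\|_2$. Comparing signs gives $x_i=0$ for $i>3$, and $\langle Y,\nabla_YG\rangle\le0$. The latter implies $\|Y\|_2+\|\nabla_YG\|_2\le C(1+z)$. With strong convexity it also implies $z\,\partial_zG\ge cz^2-C$. Here $c,C>0$ denote constants independent of $\eta$. The equation for the third pixel reads
$$z=\eta^{-2}\big(1-\psi(\tau_3)\big),\qquad\tau_3=\frac{\partial_zG}{\eta\|\nabla_YG\|_2},\tag{10}$$
with $\psi(\pm\infty)=\pm1$. If $z$ exceeded a large constant, then $\tau_3\ge c/\eta$, and (5) would give $z=O(\eta^6)$, a contradiction. So the equilibria $(Y,z)$ stay bounded as $\eta\to0$.

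It follows that $\theta_i=\eta Y_i/\lambda+o(\eta)$ for $i=1,2$, and that $\theta_3\to1$. Thus $\tau_3\ge c/\eta$, and $z\to0$ by (10). The identity $\theta_i\,\partial_zG=-\eta\theta_3\,\partial_{Y_i}G$ now gives $\lambda\nabla_YG+Y\partial_zG\to0$. By (9), all equilibria tend to $(Y,z)=(1,1,0)$ as $\eta\to0$.

**Instability.** On the invariant subspace $\{x_i=0,\ i>3\}$, near that point, the field $F$ is
$$\dot Y_i=-Y_i-\frac1\eta\,\psi\bigg(\frac{\eta\,\partial_{Y_i}G}{\sqrt{(\partial_zG)^2+\eta^2(\partial_{Y_{3-i}}G)^2}}\bigg),\qquad\dot z=-z+\frac{1-\psi(\tau_3)}{\eta^2}.$$
At $(1,1,0)$ we have $\partial_zG=1$ and $\nabla_YG\ne0$. By (5), the field converges in $C^1$ on a neighborhood of this point to
$$\dot Y=-Y-\lambda\nabla_YG/\partial_zG,\qquad\dot z=-z .$$
By (9), the limiting Jacobian has eigenvalues $1\pm\mathrm i$ and $-1$. Each remaining pixel contributes the eigenvalue $-1-\lambda/\|\nabla f\|_2$.

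Fix $\eta$ small. Every equilibrium is then hyperbolic and unstable, and its gradient has three nonzero coordinates. Hyperbolic equilibria are isolated, so there are finitely many. By Lemma C.3, a limit of $(x_t)$ must almost surely be an equilibrium. Lemma C.4 excludes each of them. ∎

### B.5 Proof of Theorem 4.9

**Size.** The triangle and Cauchy-Schwarz inequalities give $h(g)\le\min\{\|g\|_1,\sqrt b\|g\|_2\}$, which is the outer inclusion.

For the inner one, let $x\in\mathcal B_\infty\cap\sqrt b\,\mathcal B_2$ and let $B$ be the support of $u_1$. Then $\mathbb E[\|x_B\|_2^2\mid i\in B]\le2$. We use Khintchine's inequality $\mathbb E|\sum_i\pm a_i|\ge\|a\|_2/\sqrt2$ for independent uniform signs (Szarek, 1976), followed by Cauchy-Schwarz and Jensen:
$$h(g)\ge\frac b{\sqrt2}\mathbb E\|g_B\|_2\ge\frac1{\sqrt2}\sum_{i:x_i\ne0}|g_ix_i|\,\mathbb E\big[\|x_B\|_2^{-1}\mid i\in B\big]\ge\frac12\langle g,x\rangle .$$

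**Convergence.** Let $c_j$ be the finite difference along $u_{t,j}$. The supports are disjoint, so $v_t=-\sum_j\operatorname{sign}(c_j)u_{t,j}$. Thus $\bar v_t=\mathbb E[v_t\mid\mathcal F_t]$ satisfies $\langle y,\bar v_t\rangle\le h(y)$ for all $y$, which means $\bar v_t\in\mathcal Z_b$.

Since $|c_j-\langle\nabla f(x_t),u_{t,j}\rangle|\le L\delta_t/2$, we have $\langle\nabla f(x_t),\bar v_t\rangle\le-h(\nabla f(x_t))+bL\delta_t$. Smoothness gives
$$f(x_{t+1})\le f(x_t)-\gamma_t\operatorname{gap}_{\mathcal Z_b}(x_t)+\gamma_t\langle\nabla f(x_t),v_t-\bar v_t\rangle+3L\gamma_t^2 .\tag{11}$$
Taking expectations and inducting on $T$ proves part 1. The gap bound follows as in Section B.1.

Under (S1), the weights $\pi_{t,T}=\gamma_t\prod_{t<s<T}(1-\gamma_s)$, $t<T$, sum to at most one and have maximum $O(T^{-1/2})$. By Azuma's inequality and Borel-Cantelli, $\pi$-weighted sums of bounded martingale differences tend to zero almost surely. Unrolling the update of $x_t$ therefore gives $\operatorname{dist}(x_T,\mathcal Z_b)\to0$. For convex $f$, unrolling (11) gives $\limsup f(x_T)\le\min_{\mathcal Z_b}f$. Strict convexity then implies convergence.

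**Optimality.** Clearly $\mathcal K\subseteq\mathcal B_\infty$. Fix $x\in\mathcal K$, and take $f=\langle g,\cdot\rangle$ with $g_i=|x_i|\Gamma_i$ and $\Gamma\sim N(0,I)$. Each query reveals a linear functional of $\Gamma$. Orthonormalizing these successively shows that the posterior mean $\hat\Gamma$ satisfies $\mathbb E\|\hat\Gamma\|_2^2\le2b$. By sign symmetry,
$$\sqrt{2/\pi}\,\|x\|_2^2=\mathbb E\sum_i|g_ix_i|\le-\mathbb Ef(v)\le\mathbb E\sum_i|x_i||\hat\Gamma_i|\le\sqrt{2b}\,\|x\|_2 .$$
Hence $\|x\|_2\le\sqrt{\pi b}$. ∎

## Appendix C: Auxiliary Lemmas

All lemmas except C.2 concern Gaussian sensing with $n\ge24$.

**Lemma C.1.** With probability $1-O(t^{-10})$, $\|m_t-W_tg_t\|_2=\tilde O(\gamma_t)$. Moreover, both in expectation and almost surely,
$$\|g_t\|_2\,\big\|\mathbb E[v_t\mid\mathcal F_{t-\ell}]+\Phi(g_t)\big\|_2=\tilde O(\gamma_t).$$

*Proof.* Form $W_t'$ from $W_t$ by resampling all vectors drawn before iteration $t-\ell$. It has the law of $W_0$ and is independent of $\mathcal F_{t-\ell}$. Let $E_t$ be the event that $\|u_{t-k,j}\|_2^2\le(k+1)\log^2t$ for all $k\ge0$ and all $j$, for the original and resampled vectors. Then $\mathbb P(E_t^c)=O(t^{-10})$.

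On $E_t$, the terms with $k>\ell$ contribute $O(t^{-10})$ to each of $m_t$, $W_tg_t$ and $W_t'g_t$. For $k\le\ell$, both the finite difference error and $\nabla f(x_{t-k})-g_t$ are $\tilde O(\gamma_t)$. So $m_t$ is within $\tilde O(\gamma_t)$ of both $W_tg_t$ and $W_t'g_t$.

On $E_t$, the signs of $m_t$ and $W_t'g_t$ can thus differ only where $|(W_t'g_t)_i|\le\tilde O(\gamma_t)$. Applying (6) conditionally on $\mathcal F_{t-\ell}$ bounds the displayed quantity by
$$\tilde O(\gamma_t)+O\big(\mathbb P(E_t^c\mid\mathcal F_{t-\ell})\big).$$
The last term has mean $O(t^{-10})$. By Markov's inequality and Borel-Cantelli, it is almost surely $O(t^{-2})$. ∎

**Lemma C.2.** Let $U_t$ be uniformly bounded and $\mathcal F_{t+1}$-measurable, with $\mathbb E[U_t\mid\mathcal F_{t-\ell_t}]=0$. Almost surely, uniformly over $t\le t'\le2t$,
$$\Big\|\sum_{s=t}^{t'}\gamma_sU_s\Big\|_2=\tilde O\big(\gamma_t\sqrt{t'-t+1}\big).$$

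*Proof.* Split the range into at most two pieces on which $\ell$ is constant, and then into residue classes modulo $\ell+1$. Each class is a martingale difference sequence. By Azuma's inequality, its sum is $O(\gamma_t\sqrt{t'-t+1}\log t)$ with probability $1-O(t^{-10})$. A union bound and Borel-Cantelli finish the proof. ∎

**Lemma C.3.** Assume (S1) and $\nabla f\ne0$ on $\mathcal X$. Let $S^\sigma$ be the flow of $F$. Almost surely, uniformly over $t'\ge t$ with $\sigma=\sum_{s=t}^{t'-1}\gamma_s\le2$,
$$\|x_{t'}-S^\sigma(x_t)\|_2=\tilde O(t^{-1/4}).$$

*Proof.* The field $F$ is Lipschitz on $\mathcal X$, and its forward flow preserves $\mathcal X$. By Lemma C.1, almost surely
$$x_{t+1}=x_t+\gamma_t\big(F(x_t)+\xi_t\big),\qquad\xi_t:=v_t+\Phi(\nabla f(x_t))=Z_t+\tilde O(\gamma_t).\tag{12}$$
Since $t'-t=O(\sqrt t)$, Lemma C.2 bounds the accumulated noise by $\tilde O(t^{-1/4})$. The discretization error is $O(\gamma_t)$, and Grönwall's inequality gives the claim. ∎

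**Lemma C.4.** In the setting of Lemma C.3, let $f$ be quadratic and $F(x^*)=0$. Suppose $g^*=\nabla f(x^*)$ has at least two nonzero coordinates. Suppose also that $J=DF(x^*)$ has no eigenvalue on the imaginary axis, and has an eigenvalue $\zeta$ with $\operatorname{Re}\zeta>0$. Then $\mathbb P(x_t\to x^*)=0$.

*Proof.* By Lemma 4.3, $F$ is smooth near $x^*$. Choose $0\ne p\in\mathbb C^d$ with $p^\top J=\zeta p^\top$.

**Step 1: convergence would be polynomially fast.** Let $t_j\asymp j^2$ be the first $t$ with $\sum_{s<t}\gamma_s\ge j$, and put $y_j=x_{t_j}-x^*$. On the event of convergence, Lemma C.3 gives
$$y_{j+1}=e^Jy_j+O(\|y_j\|_2^2)+\tilde O(j^{-1/2}).$$
Solve for the stable component forward from $j$, and for the unstable component backward from infinity. With $r_j=\sup_{i\ge j}\|y_i\|_2$ and a large fixed $k$, this gives $r_{j+k}\le r_j/2+\tilde O(j^{-1/2})$ for all large $j$. Hence $\|x_t-x^*\|_2=\tilde O(t^{-1/4})$. It therefore suffices to show that $\mathbb P(A_T)\to0$ along powers of two, where
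$$A_T=\big\{\|x_t-x^*\|_2\le T^{-1/5}\text{ for all }T/2\le t\le3T\big\}.$$

**Step 2: the noise is nondegenerate.** The sequence $\chi_t=-p^\top(\operatorname{sign}(W_tg^*)+x^*)$ is bounded, stationary and centered. By (6) and Markov's inequality, resampling the vectors more than $k\ge1$ iterations old changes $\chi_t$ with probability $O(\beta^{k/2})$. So its covariances are summable. With $\Sigma_N=\chi_1+\dots+\chi_N$,
$$\varsigma^2:=\mathbb E|\chi_0|^2+2\operatorname{Re}\sum_{k\ge1}\mathbb E\bar\chi_0\chi_k=\lim_{N\to\infty}\frac{\mathbb E|\Sigma_N|^2}N .$$
We claim that $\varsigma^2>0$. The vectors $q_s^*=\frac1b\sum_ju_{s,j}u_{s,j}^\top g^*$ are independent, so Bessel's inequality gives
$$\mathbb E|\Sigma_N|^2\ge\sum_{s=1}^N\operatorname{Var}\mathbb E[\Sigma_N\mid q_s^*].$$
Up to a constant, $\mathbb E[\Sigma_N\mid q_s^*=q]$ equals $-\sum_ip_iH_i(q_i)$, where
$$H_i(y)=\sum_{t=s}^N\mathbb E\big[\operatorname{sign}(W_tg^*)_i\mid(q_s^*)_i=y\big].$$
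Every summand is nondecreasing in $y$. The first is nonconstant on each interval around $0$: it is $\operatorname{sign}(y)$ if $\beta=0$, and strictly increasing otherwise, since $(W_0g^*)_i$ has full support.

Fix $i$ with $p_i\ne0$. The component of $q_s^*$ along $g^*$ is a scaled chi-squared variable, and the orthogonal component is conditionally Gaussian. So $q_s^*$ has a positive continuous density on $\{q:\langle q,g^*\rangle>0\}$. This half-space contains a compact box $I_1\times\dots\times I_d$ with $0\in\operatorname{int}I_i$.

The law of $q_s^*$ dominates a multiple $c>0$ of the uniform law on this box. Each variance in the Bessel sum is thus at least $c|p_i|^2\operatorname{Var}_{I_i}H_i$. Nondecreasing functions of one variable are nonnegatively correlated, so $\operatorname{Var}_{I_i}H_i$ is at least the variance of its first summand. That variance is positive and independent of $s$ and $N$, which proves the claim.

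**Step 3: the unstable coordinate must grow.** Put $\omega_t=p^\top(x_t-x^*)$ and $\kappa_t=p^\top\xi_t$. On $A_T$, for $T<t\le2T$, we have $F(x_t)=O(T^{-1/5})$ and
$$p^\top F(x_t)=\zeta\omega_t+O(T^{-2/5}),\qquad\omega_t=\omega_{t-\ell}+\gamma_t\sum_{k=1}^{\ell}\kappa_{t-k}+\tilde O(\gamma_tT^{-1/5}).$$
Completing the square gives $\operatorname{Re}(\bar\omega_tp^\top F(x_t))\ge-O(T^{-4/5})$. Expanding (12) then yields
$$|\omega_{t+1}|^2-|\omega_t|^2\ge2\gamma_t\operatorname{Re}(\bar\omega_{t-\ell}\kappa_t)+\gamma_t^2Q_t-\tilde O(T^{-6/5}),\tag{13}$$
where $Q_t=|\kappa_t|^2+2\operatorname{Re}\sum_{k=1}^\ell\bar\kappa_{t-k}\kappa_t$. We sum (13) over $T<t\le2T$ and treat the two main terms in turn.

For the first, apply Lemma C.2 to
$$U_t=T^{1/5}\,\bar\omega_{t-\ell}\,\mathbf 1\{\|x_{t-\ell}-x^*\|_2\le T^{-1/5}\}\,p^\top Z_t,$$
defined on each dyadic block. Together with (12), this shows that the sum is $\tilde O(T^{-1/5})$ on $A_T$.

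For the second, Lemma C.1 and (6) give $\mathbb E[\mathbf 1_{A_T}|\kappa_s-\chi_s|]=\tilde O(T^{-1/5})$ for all indices $s$ involved. So we may replace $Q_t$ by its analogue $Q_t^*$ built from $\chi$, at a total cost that tends to zero in probability. We have $|Q_t^*|=\tilde O(1)$ and $\mathbb EQ_t^*\to\varsigma^2$. By the resampling bound, terms more than $2\ell$ apart have covariance $O(T^{-2})$. Chebyshev's inequality gives
$$\sum_{T<t\le2T}\gamma_t^2Q_t^*\to\gamma^2\varsigma^2\log2>0\quad\text{in probability}.$$
On $A_T$, however, the left side of (13) telescopes to $O(T^{-2/5})$. Hence $\mathbb P(A_T)\to0$. ∎
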